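# STEADY-STATE DENSITIES FOR DISCRETE-EVENT SYSTEMS VIA CONDITIONING ON THE EVENT ORDER

Claude

*Autonomous unpublished manuscript*

Look-ahead density estimators need a transition density, which discrete-event simulations rarely have. We give an estimator that needs none. It applies to sojourn times, clock readings and other integer-linear performance measures of a generalized semi-Markov process. It is computed from one ordinary run and has no bandwidth. In every fixed dimension, it converges to the steady-state distribution at rate $n^{-1/2}$ in total variation and satisfies a central limit theorem. We assume moment and mixing conditions, bounded and regular clock densities, integrality conditions on the model data, and that deterministic delays run at unit speed. The routing logic is otherwise arbitrary. The unit-speed assumption cannot simply be dropped: if deterministic delays may run at two speeds, then in the worst case no algorithm that queries the routing logic $n$ times improves on the kernel density rate by a power of $n$.

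**1. Introduction.** A simulation run of length $n$ typically determines a steady-state mean to within order $n^{-1/2}$. The user often wants the whole density, for example that of the time a customer spends in a network. Histograms and kernel estimators deliver it at a slower rate, which deteriorates with the dimension.

Henderson and Glynn (2001) recovered the rate $n^{-1/2}$ for Markov chains with a known transition density, by averaging that density along the run. They observed that the chain underlying a discrete-event simulation is unlikely to have such a density. The reason is that most clocks merely run down between one event and the next. Their first two open questions ask how far the approach extends without a transition density, and whether it can handle steady-state sojourn times in general discrete-event simulations. This paper addresses both.

Stachurski and Martin (2008) and Braun et al. (2012) extended look-ahead theory, still starting from a known conditional density. Asmussen (2018) treated sums of random variables. The closest earlier work is L'Ecuyer et al. (2022). They obtain the canonical rate for a scalar output, given a $\sigma$-field for which the conditional density exists and has a square-integrable envelope. They construct such $\sigma$-fields for several models, including a single queue in steady state, and regard the choice as largely problem-dependent. Likelihood ratio estimators (Peng et al. 2018, Laub et al. 2019, Puchhammer and L'Ecuyer 2022) also rest on conditions that are checked model by model.

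We give a single construction for generalized semi-Markov processes, which we call the *event-order estimator*. Under the assumptions summarized in the abstract and stated in §2, it has the following properties.

(1) Its total variation error is of order $n^{-1/2}$, and it obeys central limit theorems (CLTs) in $L^1$, in $L^2$ and at almost every point (Theorem 8). The dimension affects the constant but not the rate.

(2) It needs no transition density, regeneration times or additional simulation, and no smoothness of the target.

(3) It allows overtaking, blocking, cancellation, timeouts and bounded lifetimes, as well as preemption of random service times.

(4) It finds the atoms and lower-dimensional parts of the target automatically.

We also show that the extension has a limit. If deterministic delays may change speed, then kernel estimation is optimal in the worst case, up to a factor $n^\varepsilon$, among all algorithms that learn the routing logic by queries (Theorem 9).

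The idea is easiest to see in a network with exponential clocks. Suppose that a customer departs at the $n$th event, at time $T_n$. Condition on the order in which everything happened, and on all the other event times. Then $T_n$ has a density on $(T_{n-1},T_{n+1})$ proportional to $\exp(-(\nu^--\nu^+)t)$, where $\nu^-$ and $\nu^+$ are the total event rates before and after the departure. Subtracting the arrival time gives a conditional density for the sojourn time, and we average these densities over customers.

The difficulty is the variance. This conditional density has height about $1/(T_{n+1}-T_{n-1})$, which is integrable only because both neighbours must be close for it to be large. In general, several events must move at once, deterministic delays carry other events along, and bounded lifetimes impose further limits. The room for movement is then a random polyhedron shaped by the routing logic. Our main estimate (Theorem 7) shows that, for a $k$-dimensional output, the height nevertheless has every moment of order below $1+1/k$. This exponent is sharp even for a Poisson process.

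Several ingredients are borrowed. Averaging conditional densities goes back at least to Gelfand and Smith (1990), and smoothing discrete-event paths by conditioning to Gong and Ho (1987). Sutton and Jordan (2011) change variables from service times to departure times, and slice-sample the latter, for Bayesian inference in queueing networks. Our auxiliary uniform variables are those of Damien et al. (1999). Comparing times modulo 1 is standard for timed automata (Alur and Dill 1994, Brázdil et al. 2011). To our knowledge, the general moment bound, the resulting limit theory and the lower bound are new.

The model is described in §2 and the estimator in §3. We bound its height in §4 and derive its limit theory in §5. The lower bound is in §6, examples are in §7, and §8 concludes.

**2. Discrete-event systems and performance measures.** We use the generalized semi-Markov process model (Glynn 1989). There are countable sets of physical states and event types. In state $s$, a finite set $\mathcal E(s)$ of types is active. Each active type $e$ has a clock, whose reading decreases at speed $r(s,e)\ge0$. At least one of these speeds is positive.

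An event occurs when a running clock reaches zero, and we say that this clock *fires*. Ties are processed one at a time, in a fixed order of types. If the clock has type $e$, the next state $s'$ is drawn from a routing distribution $q(\cdot\,;s,e)$. The other clocks keep their readings if their types belong to $\mathcal E(s')$, and are *cancelled* otherwise. Each remaining type in $\mathcal E(s')$ receives a new clock, *set* to an independent *lifetime* whose law depends on the type. By a clock we always mean one such instance, from its setting until it *ends* by firing or cancellation.

Let $X_n$ consist of the physical state and the readings just after event $n$. We work with a stationary version $(X_n:n\in\mathbb Z)$ of this Markov chain. Let $T_n$ be the time of event $n$, and call $\tau_n=T_n-T_{n-1}$ a *gap*. The *skeleton* is the two-sided sequence of physical states and firing types.

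ASSUMPTION 1. *Each type is either* fixed*, with a constant positive integer lifetime, or* random*. The lifetime of a random type $e$ has a density $f_e$ that is positive and locally Lipschitz on an interval $(a_e,b_e)$ and zero elsewhere. Here $a_e\ge0$ is an integer, and $b_e$ is an integer or $\infty$. The speeds of a random type are integers, unless $(a_e,b_e)=(0,\infty)$. For some $\kappa\ge1$ and all random types, $f_e\le\kappa$ and*

$$-\kappa\Big(1+x+\frac1{b_e-x}\Big)^\kappa\le(\log f_e)'(x)\le\kappa\Big(1+x+\frac1{x-a_e}\Big)^\kappa\quad\text{a.e. on }(a_e,b_e).\tag{1}$$

REMARK 1. The conditions on $f_e$ hold for uniform, triangular, truncated normal and lognormal laws, and for gamma, Weibull and beta laws with shape parameters at least 1. Mixtures and state-dependent laws are obtained by letting the routing choose among types. If there are finitely many delays, endpoints and speeds, all rational, then a change of units makes them integers.

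An event at which a random clock fires is a *root*. An event at which a fixed clock fires is a *child* of the event at which that clock was set. A root and its descendants form a *cluster*. Events in no cluster, such as strictly periodic arrivals, form the *timetable*, which is often empty.

ASSUMPTION 2. *Fixed clocks always run at speed 1. Any two timetable events are an integer time apart.*

Fixed clocks may still be cancelled. Let $|X_n|$ be the largest of the number of active clocks, their readings, their speeds and the reciprocals of their positive speeds. Call a sequence *rapidly decreasing* if it is $O(n^{-c})$ for every $c$.

ASSUMPTION 3. *Every clock is set at some event and ends at some event. In addition:*

(1) *The chain visits $d\ge1$ classes of states cyclically. Given the class of $X_0$, its strong mixing coefficients are bounded by a rapidly decreasing sequence $\alpha(n)$.*

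(2) *All moments of $|X_0|$ are finite.*

We allow $d>1$ because queue-length chains are often periodic. Some stability assumption is needed, since even finite systems with fixed delays can lack a steady state (Brázdil et al. 2011).

Let $I_n\in\{0,1\}$ indicate whether event $n$ yields an observation, for example by being an arrival. Let $Z_n\in\mathbb R^k$ be the observation, with $Z_n=0$ if $I_n=0$.

ASSUMPTION 4. *Each component of $Z_n$ is an integer combination of the constant 1, gaps, and readings of clocks with integer speeds. The coefficients and $I_n$ are time-homogeneous functions of the skeleton, and $EI_0>0$. There is another such function $R_n$, with all moments finite, for which the following hold on $\{R_n\le N\}$:*

(1) *Only gaps and readings with indices in $[n-N,n+N]$ appear, and the coefficients are at most $N$ in absolute value.*

(2) *The coefficients and $I_n$ agree with fixed functions of the skeleton on $[n-N,n+N]$.*

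The *target distribution* is the law of $Z_0$ given $I_0=1$.

Let $N_n$ be the least integer $N\ge\max(|X_n|,R_n)$ such that the clocks active just after event $n$, and the cluster of event $n$ if it has one, begin and end within $N$ events of $n$. Assumptions 1–4 are in force until the end of §5.

LEMMA 1. *All moments of $N_0$ are finite. Hence the complement of*

$$\mathcal T_N=\{N_n\le N\text{ for all }|n|\le N^2\}$$

*has rapidly decreasing probability.*

PROOF. We begin with three observations.

First, by stationarity, the expected size of the cluster rooted at event 0 (zero if there is none) equals the probability that event 0 lies in a cluster. So clusters are finite.

Second, by ergodicity, the timetable is either a.s. empty or a.s. unbounded in both directions. In the latter case there is always an active fixed clock that was set at a timetable event and will fire.

Third, a.s. no root is an integer time away from an earlier event. Indeed, until a random clock fires, the events are the same as if its lifetime were infinite. So only countably many lifetimes produce such a coincidence.

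Let $B_K$ be the event that no clock active just after event $K$ is either a clock set at or before event 0, or a fixed clock set in a cluster rooted at or before event 0. Only finitely many such clocks are active after event 0, so $P(B_K)\to1$.

Up to a null set, $B_K$ is determined by $X_0,\dots,X_K$. To see this, consider the fixed clocks active just after event $K$ that were not set in a cluster rooted in $(0,K]$. With no timetable, the condition on clusters says that there are none. With a timetable, it says that their readings are all congruent modulo 1.

Choose $K$ so that $B_K$ has probability at least $1/2$ given each class. Shift it to the indices $r,2r,\dots,r^2$, where $r>K$. The probability that none of these shifted events occurs is at most $2^{-r}+r\alpha(r-K)$. If one occurs, every clock and cluster begun by event 0 is over by event $r^2+K$. This bounds the forward extent in the definition of $N_0$. The same bound, applied from index $-n$, controls the probability that the backward extent exceeds $n$. Finally, $|X_0|$ and $R_0$ have all moments by assumption. □

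**3. Computing densities by conditioning on the event order.** Give each random clock $i$ a *coordinate* $\xi_i$. This is its firing time if it fires, and its final reading if it is cancelled. Measure time from a timetable event if there is one. Otherwise the origin is immaterial, since only time differences will appear.

By Assumption 2, each event time is an integer, or a coordinate plus an integer. Changing the coordinate of a clock that fires thus translates its whole cluster. The lifetime of a random clock $i$ is

$$\Lambda_i=\sum_n r_{i,n}\tau_n+\xi_i\,1\{i\text{ is cancelled}\},\tag{2}$$

where the sum is over the gaps during which $i$ is active, and $r_{i,n}$ is its speed. Its readings are given by the same formula, summed over the remaining gaps.

Gaps, lifetimes and readings are therefore affine functions of finitely many coordinates, with linear parts determined by the skeleton. For such a function $\ell$, write $\dot\ell(u)=\ell(\xi+u)-\ell(\xi)$. We say that $\ell$ *involves* the coordinates whose coefficients are nonzero. We write $f_i,a_i,b_i$ for the data of the type of clock $i$.

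The *constraints* are the nonconstant functions among the following:

(C1) gaps, and final readings of cancelled fixed clocks;

(C2) final readings of cancelled random clocks;

(C3) $\Lambda_i-a_i$ when $a_i>0$, and $b_i-\Lambda_i$ when $b_i<\infty$.

By Assumption 1, every constraint has integer coefficients and an integer constant term.

Let $H$ be a finite set of random clocks, determined by the skeleton. Let $\mathcal G(H)$ be generated by the skeleton, the times between events outside the clusters of $H$, and the final readings of cancelled random clocks outside $H$. We place the time origin outside these clusters.

PROPOSITION 2. *Given $\mathcal G(H)$, the vector $\xi_H$ has a Lebesgue density proportional to*

$$\prod_i f_i(\Lambda_i(\xi))\prod_\ell 1\{\ell(\xi)>0\},\tag{3}$$

*where the products run over the finitely many lifetimes and constraints that involve $\xi_H$. In particular, all constraints are a.s. positive.*

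PROOF. Label clocks by their type and the index at which they are set. Since $H$ has countably many possible values, we may fix it. Let $\Omega_K$ be the event that the following all begin and end strictly between events $-K$ and $K$: the clocks in $H$, their clusters, and the clocks active just before or after an event of these clusters. The $\Omega_K$ are determined by the skeleton and exhaust the space, so it suffices to work on $\Omega_K$.

Condition on $X_{-K}$, and fix a value of the skeleton on $(-K,K]$. Consider the joint density of this value and the lifetimes of the random clocks set in that range. It is a product of routing probabilities times $\prod f_i(\Lambda_i)$ when the lifetimes are compatible with the skeleton, and zero otherwise.

Change variables from lifetimes to coordinates, treating the clocks still active after event $K$ as cancelled there. List the clocks in the order in which they end, putting the firing clock first at each event. By (2), each lifetime is affine in its own coordinate and earlier ones. The coefficient of its own coordinate is its final speed or 1. So the change of variables is triangular, with a constant positive Jacobian.

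Compatibility requires all gaps and final readings to be nonnegative. Conversely, every reading is a nonnegative combination of later gaps and a final reading. While the constraints involving $\xi_H$ stay positive, the same readings therefore vanish at each event, and the same clocks fire. The zero sets of these constraints are Lebesgue-null. Hence, as a function of $\xi_H$, the joint density is proportional to (3).

On $\Omega_K$, the state $X_K$ does not depend on $\xi_H$. By the Markov property, we may also condition on the path outside $(-K,K)$. The total conditioning is then $\mathcal G(H)$. □

The target may have singular parts, such as an atom at zero delay, so we need a suitable reference measure. An *integer flat* is a set $F=c+B\mathbb R^j\subseteq\mathbb R^k$, where $0\le j\le k$, the vector $c$ and matrix $B$ have integer entries, and $B$ has rank $j$. Let $\gamma$ be the sum, over the countably many integer flats, of Lebesgue measure on each (a unit mass when $j=0$).

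The measure on $F$ is carried by the set $F^\circ$ obtained by deleting from $F$ all integer flats that do not contain $F$. These sets are disjoint, so $\gamma$ is $\sigma$-finite. For $k=1$, it is Lebesgue measure plus unit masses at the integers. All norms $\|\cdot\|_q$ refer to $\gamma$.

We can now define the estimator. Write $Z_n=A\xi+c$, where $A$ and $c$ have integer entries. Scan the nonzero columns of $A$, starting with the clock that ends last and breaking ties by type. Keep each column that is linearly independent of those already kept. Let $J$ be the resulting set of at most $k$ clocks. Then $F=Z_n+A_J\mathbb R^J$ is an integer flat.

For $w\in\mathbb R^J$, let $g(w)$ be (3) with $H=J$, evaluated at $\xi+w$. Define $G_n$ to be zero off $F^\circ$, and on $F^\circ$ put

$$G_n(Z_n+A_Jw)=\frac{g(w)}{\det(A_J'A_J)^{1/2}\int g}.\tag{4}$$

If $J$ is empty, $G_n$ is the indicator of the point $Z_n$. The event-order estimator is

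$$p_n(y)=\sum_{i=0}^{n-1}I_iG_i(y)\Big/\sum_{i=0}^{n-1}I_i,$$

with $0/0=0$.

There is a second version. Attach an independent uniform variable $U_i$ to each random clock, and put $s_i=-\log(U_if_i(\Lambda_i))$. Let $H'$ be the set of random clocks whose lifetimes involve $\xi_H$. By Proposition 2, given $\mathcal G(H)$, the vector $(\xi_H,s_{H'})$ has density proportional to

$$\exp\Big(-\sum_{i\in H'}s_i\Big)\prod_{i\in H'}1\{f_i(\Lambda_i(\xi))>e^{-s_i}\}\prod_\ell1\{\ell(\xi)>0\}.\tag{5}$$

Take $H=J$, and let $\tilde g(w)$ be the product of the indicators in (5), evaluated at $\xi+w$. Using $\tilde g$ in (4) gives a uniform density $\tilde G_n$. Let $v_n=\int\tilde g$, with $v_n=1$ if $J$ is empty.

COROLLARY 3. *The target distribution has the $\gamma$-density $p=E[G_0\mid I_0=1]=E[\tilde G_0\mid I_0=1]$. Moreover,*

$$\|\tilde G_0\|_\infty\le1/v_0,\qquad\|G_0\|_\infty\le E[1/v_0\mid\mathcal G(J)].$$

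PROOF. The functions $G_0$ and $\tilde G_0$ are conditional densities of $Z_0$, given $\mathcal G(J)$ and given $\mathcal G(J)$ together with the $s_i$. Both $\sigma$-fields determine $I_0$, and $G_0=E[\tilde G_0\mid\mathcal G(J)]$. Finally, $\det(A_J'A_J)$ is a positive integer. □

REMARK 2. If the clock densities are unimodal, $\tilde g$ is the indicator of a polyhedron. Given the level sets of the $f_e$, no numerical integration is then needed. On $\mathcal T_N$, the number of inequalities defining the polyhedron is polynomial in $N$. For fixed $k$, Lemma 1 therefore shows that computing its volume takes finite expected work.

**4. The height of the conditional density.** We must show that $v_0$ is rarely small. Lemma 4 shows that a section of a region is rarely small if there is a direction in which the region opens up. Lemma 5 shows that few constraints are close to zero at once. Lemma 6 uses integrality to find a direction that relaxes all of them.

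LEMMA 4. *Let $(Y',Y'')\in\mathbb R^j\times\mathbb R^l$, with $j\ge1$, have density $ce^{-\zeta(y'')}1_B(y',y'')$, where $B$ is open and $\zeta$ is linear. Let $v(y'')$ be the volume of $\{y':(y',y'')\in B\}$. Fix $\rho>0$ and $(u',u'')$ with $\zeta(u'')\le1$. Call $(y',y'')$* good *if*

$$(y'+\epsilon(u'+w),\ y''+\epsilon u'')\in B\quad\text{for all }\epsilon\in[0,1],\ w\in[0,\rho]^j.$$

*Then, for all $t>0$,*

$$P\big((Y',Y'')\text{ is good},\ v(Y'')<t\big)\le4^{j+2}\,t^{1+1/j}\rho^{-j-1}.$$

PROOF. Put $\lambda=t^{1/j}/\rho$. We may assume $\lambda\le1/4$, since otherwise the bound exceeds 1. Let $\mu(dy'')=ce^{-\zeta(y'')}dy''$, so that $\int v\,d\mu=1$. Let $\Gamma$ be the set of $y''$ with $v(y'')<t$ whose section contains a good point. It is measurable because the good points form an open set.

For $y''\in\Gamma$ and $\epsilon\in[0,1]$, we have $v(y''+\epsilon u'')\ge(\epsilon\rho)^j$. In particular, $y''+\epsilon u''\notin\Gamma$ when $\lambda\le\epsilon\le1$. Hence the translates $\Gamma+i\lambda u''$, for integers $i$ with $1/2\le i\lambda\le1$, are disjoint.

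There are at least $1/(4\lambda)$ of these translates. Each has $\mu$-measure at least $e^{-1}\mu(\Gamma)$, and $v\ge(\rho/2)^j$ on each. So $\mu(\Gamma)\le4e\lambda(2/\rho)^j$. The probability in question is at most $t\mu(\Gamma)\le4e\,2^j\lambda^{j+1}$. □

We next record some consequences of $\mathcal T_N$ for large $N$. Locate each gap at its index. Locate each clock, with its coordinate, lifetime and constraints, at the index where it ends. Call an object *central* if it is located in $[-N^2/2,N^2/2]$. On $\mathcal T_N$, the definition of $N_n$ and (2) give the following.

(a) If a lifetime or constraint involves a coordinate, and either is central, then they are located within $3N$ of each other. The absolute values of the coefficients of that lifetime or constraint sum to at most $N^3$.

(b) The coordinates involved in $Z_0$ are located within $4N$ of 0.

(c) At most $3N^3$ clocks are set between events $-N^2$ and $N^2$. Each gap in this range is at most $N^2$, so the elapsed time is at most $3N^4$.

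Fix $\eta\in(0,1/4)$, and call a constraint *tight* if its value is at most $\eta$. Constraints that are the same affine function are counted once.

LEMMA 5. *For every integer $m\ge1$ and every $N\ge117\kappa$,*

$$P(\mathcal T_N,\text{ more than }2m^2\text{ central constraints are tight})\le(N^{11}\eta)^m.$$

PROOF. Consider the random clocks that are set and end in $(-N^2,N^2]$. Call such a clock *critical* if one of the following holds:

(i) its lifetime is within $\eta$ of an endpoint of its support;

(ii) it is cancelled with reading at most $\eta$;

(iii) it fires within $2\eta$, modulo 1, of the time of an earlier event with index at least $-N^2$.

Suppose that $\mathcal T_N$ holds and fewer than $m$ clocks are critical. Tight central constraints of types (C2) and (C3) belong to critical clocks, at most three to each.

For type (C1), represent each cluster by its root. Represent the timetable, if there is one, by an event in $(-N^2,-N^2+N]$. Such an event exists on $\mathcal T_N$, and it precedes all relevant roots. A constraint of type (C1) is then the difference between the times of two representatives, plus an integer. A given pair of representatives yields at most one such function with value in $(0,\eta]$.

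If a pair does yield one, the clock that fires at its later member is critical. The earlier partners of a given root are within $2\eta$ of one another modulo 1, so all but the first of them also correspond to critical clocks. There are thus at most $(m-1)^2$ such pairs. In total, at most $(m-1)^2+3(m-1)\le2m^2$ central constraints are tight.

It remains to bound the probability of $m$ critical clocks. Given $X_{-N^2}$, generate the path from independent uniform variables. Use one for each routing decision, and one for the lifetime of the $r$th clock set at event $n$. On $\mathcal T_N$, only labels $(n,r)$ with $r\le N$ occur, and there are at most $3N^3$ of these.

Fix distinct labels $i_1,\dots,i_m$. Consider the event that $\mathcal T_N$ holds and these clocks are critical and end in the listed order, with a firing clock listed before those cancelled at the same event. Condition on all the other uniform variables, and reveal these $m$ in order.

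Before revealing the $l$th, construct the auxiliary path in which $i_l,\dots,i_m$ have infinite lifetimes. If no clock can fire, this path stays in its current state. Stop it at event $N^2$, after time $3N^4$, or when a speed exceeds $N$, whichever comes first. On the event under consideration, the true and auxiliary paths have the same events until $i_l$ ends, including the cancelling event if there is one.

The auxiliary path therefore determines the type of $i_l$, and the amount by which it has run down as an $N$-Lipschitz function of time. Conditions (i) and (ii) confine its lifetime to a known set of measure at most $3\eta$. Condition (iii) confines its firing time to a known set of measure at most $3N^2\cdot3N^4\cdot4\eta$, and hence its lifetime to a known set of measure at most $36N^7\eta$.

So at each step the lifetime must fall in a set of conditional probability at most $39\kappa N^7\eta$. Multiplying over the steps and summing over the lists gives $(117\kappa N^{10}\eta)^m$. □

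LEMMA 6. *Consider at most $M$ affine functions, with integer constant terms and integer coefficients bounded by $N^3$ in absolute value. Put $\Delta=M!\,N^{3M}$. Suppose that all take values in $(0,\eta]$ at some point, and that $M\Delta\eta<1$. Then there is an integer vector $u$ with $\dot\ell(u)\ge1$ for each of these functions $\ell$. It can be chosen with $\max_i|u_i|\le\Delta$, and supported on at most $M$ of the coordinates that they involve.*

PROOF. Let $D$ be the matrix whose rows are the linear parts. Suppose that $Du>0$ has no solution. By Gordan's theorem, $\lambda'D=0$ for some nonzero $\lambda\ge0$. Take $\lambda$ with minimal support. By Cramer's rule, it can be scaled to have integer entries at most $\Delta$. Then $\sum_i\lambda_i\ell_i$ is an integer constant that lies in $(0,M\Delta\eta]$, a contradiction.

So $Du\ge\mathbf 1$ is solvable. It remains solvable when $u$ is restricted to a basis of the columns of $D$. The restricted polyhedron has a vertex, which solves a nonsingular square subsystem with right-hand side $\mathbf 1$. Multiply this vertex by the absolute value of the determinant, and apply Cramer's rule again. □

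THEOREM 7. *Under Assumptions 1–4, $E\|G_0\|_\infty^\theta$ and $E\|\tilde G_0\|_\infty^\theta$ are finite for $1\le\theta<1+1/k$. In particular, $p$ is essentially bounded.*

PROOF. By Corollary 3 and Jensen's inequality, it suffices to prove that $P(v_0<t)=O(t^{1+1/k-\varepsilon})$ as $t\to0$, for every $\varepsilon>0$. The case of empty $J$ does not contribute.

Put $M=2m^2$ and $\Delta=M!\,N^{3M}$. Suppose that

$$N\ge\max(117\kappa,\,12(M+2)),\qquad M\Delta\eta<1.\tag{6}$$

Work on the event $\Omega$ that $\mathcal T_N$ holds and at most $M$ central constraints are tight.

*Choosing a direction.* Start with the coordinates in $J$. Repeatedly select a new tight constraint that involves a current coordinate, and add all of its coordinates. By (a), each step extends the range of locations by at most $6N$. By (b) and (6), the first $M+1$ steps could reach only central objects. So the procedure stops after at most $M$ steps.

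Apply Lemma 6 to the selected constraints to obtain $u$, taking $u=0$ if there are none. Let $w\in[0,N^{-3}]^J$. A selected constraint has $\dot\ell(u)\ge1$ and $|\dot\ell(w)|\le1$. Any other tight constraint involves no coordinate in the support of $u$ or $w$. Hence

$$\dot\ell(u+w)\ge0\quad\text{for every tight constraint }\ell.\tag{7}$$

*Moving in that direction.* Put

$$\delta=\kappa^{-1}N^{-4}\Big(\frac{\eta}{4N}\Big)^\kappa,\qquad\sigma=\frac{\delta}{2N^3\Delta},$$

and move from $\xi$ to $\xi+\epsilon\sigma(u+w)$, where $\epsilon\in[0,1]$. By (a), each constraint and lifetime changes by at most $\epsilon\delta\le\eta/(2N)$. With (7), this shows that all constraints stay positive.

If $\Lambda_i$ increases, then (7) gives $b_i-\Lambda_i>\eta$. If $\Lambda_i$ decreases and $a_i>0$, then likewise $\Lambda_i-a_i>\eta$. If $\Lambda_i$ decreases and $a_i=0$, then some term of (2) decreases. The gap or final reading in that term is not tight, and positive speeds are at least $1/N$, so $\Lambda_i>\eta/N$.

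In every case, a changing lifetime stays at least $\eta/(2N)$ from the endpoint it is approaching. It also stays below $N+1$. By (1), $\log f_i(\Lambda_i)$ falls by at most

$$\epsilon\delta\kappa(4N/\eta)^\kappa=\epsilon N^{-4}.\tag{8}$$

*Applying Lemma 4.* Let $H$ be the set of central random clocks. The event $\{J\subseteq H,\ |H'|\le N^4\}$ is determined by the skeleton and contains $\mathcal T_N$. On this event, condition on $\mathcal G(H)$. The density (5) has the form required by Lemma 4, with $Y'=\xi_J$, with $Y''$ comprising the remaining variables, and with $\zeta=\sum s_i$. The volume of the section is $v_0$.

Take the direction whose $\xi$-part is $\sigma u$ and whose $s$-entries all equal $N^{-4}$, and take $\rho=\sigma N^{-3}$. The functional $\zeta$ is at most 1 on this direction. The constraints stay positive and (8) holds, so on $\Omega$ the observed point is good.

The vector $u$ depends on the path. However, it belongs to a list of at most $(N^4(2\Delta+1))^M$ vectors that depends only on $H$. We sum the bound of Lemma 4 over this list and use Lemma 5. Since $|J|\le k$, for $t<1$ we obtain

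$$P(v_0<t)\le P(\mathcal T_N^c)+(N^{11}\eta)^m+CN^c\eta^{-\kappa(k+1)}t^{1+1/k},\tag{9}$$

where $C$ and $c$ depend only on $m$, $k$ and $\kappa$.

*Choosing the parameters.* Set $a=\varepsilon/(2\kappa(k+1))$, $\eta=t^a$ and $m=\lceil4/a\rceil$. Then set $N=\lceil t^{-b}\rceil$, where $b>0$ is so small that $cb\le\varepsilon/2$, $11b\le a/2$ and $3Mb<a$. Condition (6) holds for small $t$. The first term of (9) is $O(t^2)$ by Lemma 1. The second is $O(t^2)$, and the third is $O(t^{1+1/k-\varepsilon})$. □

**5. Global and pointwise behaviour of the estimator.** We use the following special case of the CLT and covariance inequality of Merlevède et al. (1997). Let $(Y_n)$ be a stationary, centred sequence in a separable Hilbert space. Suppose that $E\|Y_0\|^r<\infty$ for some $r>2$, and that the strong mixing coefficients decrease rapidly. Then $n^{-1/2}\sum_{i<n}Y_i$ converges weakly to a centred Gaussian element. Also $E\|\sum_{i<n}Y_i\|^2\le Cn$, where $C$ depends only on $r$, the moment and the mixing coefficients.

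THEOREM 8. *Suppose that Assumptions 1–4 hold. Let $p_n$ be formed from either $(G_i)$ or $(\tilde G_i)$. Then:*

(1) *$n^{1/2}(p_n-p)$ converges weakly to a centred Gaussian element, both in $L^1(\gamma)$ and in $L^2(\gamma)$.*

(2) *For $\gamma$-a.e. $y$, there is a finite $\sigma(y)$ such that $n^{1/2}(p_n(y)-p(y))\Rightarrow\sigma(y)\mathcal N(0,1)$.*

(3) *$E\|p_n-p\|_1\le Cn^{-1/2}$ for all $n\ge1$. The constant depends only on $k$, $\kappa$, $d$, a lower bound on $EI_0$, and upper bounds on $\alpha(\cdot)$ and the moments of $N_0$.*

PROOF. Write $G_n$ for either version. For $y\in F^\circ$, let $h(y)$ be the least positive integer that bounds the entries of $c$ and $B$ in some representation $F=c+B\mathbb R^j$. Counting flats gives $\gamma\{y:h(y)+|y|\le r\}=O(r^{k(k+2)})$. Hence

$$V(y)=(h(y)+|y|)^{k(k+2)+1}$$

satisfies $V\ge1$ and $\int V^{-1}d\gamma<\infty$. The Hilbert space $\mathbb H=L^2(V\,d\gamma)$ therefore embeds continuously in both $L^2(\gamma)$ and $L^1(\gamma)$.

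On $\mathcal T_N$, both $|Z_0|$ and the entries of $A$ are bounded by a polynomial in $N$. Writing $Z_0=c+A_Jw$ and rounding $w$ gives an integer point of the same flat with polynomially bounded entries. So $V(Z_0)$ has all moments, by Lemma 1. So does $\int VG_0\,d\gamma$, which is a conditional expectation of $V(Z_0)$. Now

$$\|G_0\|_{\mathbb H}^2\le\|G_0\|_\infty\int VG_0\,d\gamma .$$

Theorem 7 and Hölder's inequality give $E\|G_0\|_{\mathbb H}^{2\theta}<\infty$ for $1<\theta<1+1/k$.

We next check mixing. On $\mathcal T_N$, one can decide whether a central event lies in a cluster by tracing its ancestry back $N$ indices. By (a), (b) and Assumption 4, $(I_0,G_0)$ then agrees on $\mathcal T_N$ with a fixed function $\phi_N$ of the states and auxiliary uniforms with indices in $[-N^2,N^2]$.

For $i\le0$ and for $i\ge n$, replace $(I_i,G_i)$ by the shift of $\phi_N$, using the largest $N$ whose window avoids $(n/3,2n/3)$. The probability that any term changes is at most

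$$2\sum_{r\ge\lfloor n/3\rfloor}P\big(\mathcal T^c_{\lfloor\sqrt r\rfloor}\big).$$

The two modified families have mixing coefficient at most $\alpha(\lfloor n/3\rfloor)$, given the class of $X_0$. Conditioning on that class multiplies probabilities by at most $d$. So, given the class, $(I_i,G_i)$ has rapidly decreasing mixing coefficients.

Put $Y_i=I_i(G_i-p)$, which has mean zero by Corollary 3. Given the class of $X_0$, sums of $Y_i$ over successive blocks of length $d$ are stationary. They are centred, because each block visits every class once. The quoted CLT applies to them in $\mathbb H$. Its limit is the same for every class, since shifting the index changes only boundedly many terms. Whenever the denominator is positive,

$$n^{1/2}(p_n-p)=\frac{n^{-1/2}\sum_{i<n}Y_i}{n^{-1}\sum_{i<n}I_i}.\tag{10}$$

The denominator converges to $EI_0$, which proves the first assertion.

For the second, note that $\int EG_0(y)^{1+\theta}\gamma(dy)\le E\|G_0\|_\infty^\theta<\infty$. So $G_0(y)$ has a moment of order above 2 for a.e. $y$, and the same argument applies in $\mathbb R$.

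For the third, Chebyshev's inequality shows that the denominator in (10) is below $EI_0/2$ with probability $O(1/n)$. On that event, use $\|p_n-p\|_1\le2$. On its complement, use $E\|\sum_{i<n}Y_i\|_{\mathbb H}^2\le Cn$. All constants here and in §4 depend only on the listed quantities. □

REMARK 3. Terms near the ends of the run may require events outside it. Replace term $i$ by the shift of $\phi_N$, with $N$ the integer part of $(\min(i,n-i)/2)^{1/2}$, and choose $\phi_N$ always to return an indicator and a probability density. The expected number of altered terms is bounded, so the $L^1$ conclusions are unchanged. If the chain is Harris recurrent, a run from any initial state can be coupled with a shifted stationary run. The $L^1$ CLT then holds for that run too.

**6. Fixed delays at variable speeds.** Assumption 2 might look like an artefact of our coordinates. We now show that without it, no method has a guarantee like Theorem 8(3).

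A *query* names a state $s$ and a type $e$, and returns the whole routing distribution $q(\cdot\,;s,e)$. The rest of the model is known, and all other computation is free. Simulating one event takes at most one query. An algorithm may also restart from any state, choose its own lifetimes, or use importance sampling.

The construction uses a two-speed clock to do arithmetic. A similar device gives undecidability results for hybrid automata (Henzinger et al. 1998).

THEOREM 9. *Let $\beta\ge0$ be an integer and let $\varepsilon>0$. There are a constant $c>0$ and a family of finite-state systems, each with a scalar performance measure, with the following properties.*

(1) *All speeds are 1 or 2. Assumptions 1–4 hold, except that fixed clocks need not run at speed 1. The bounds listed in Theorem 8(3) hold uniformly over the family.*

(2) *Each target has a Lebesgue density $p$ on $(0,1)$. Its derivatives of orders $0,\dots,\beta$ are bounded uniformly over the family.*

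(3) *Let $n\ge1$. Consider any randomized algorithm that, given $y$, returns $\hat p(y)$ after at most $n$ queries. For some member of the family,*

$$\int_0^1E|\hat p(y)-p(y)|\,dy\ge c\,n^{-\beta/(2\beta+1)-\varepsilon}.$$

PROOF. Let $\psi$ be the beta distribution function with both parameters equal to $\beta+1$. Put $\Psi(x)=\psi(1-|x|)$ on $[-1,1]$, and $\Psi=0$ elsewhere. Then $\Psi$ is a $C^\beta$ probability density, and $\sum_{j\in\mathbb Z}\Psi(x-j)=1$.

*The systems.* A system is specified by integers $l,R\ge1$ and a table $\phi:\{1,\dots,R\}\to\{0,\dots,2^l-1\}$. Put $h=2^{-l}$ and $\omega=h^\varepsilon/2$. The system runs in independent cycles, and the observation is the last gap of each cycle.

A cycle starts with one clock, uniform on $(0,1)$. When this clock fires, the cycle ends with probability $1-\omega$. Otherwise the system enters a state $B$ chosen uniformly from $\{1,\dots,R\}$. It also starts a fixed clock that ticks once per time unit for the rest of the cycle.

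At the first tick, the routing reads $j=\phi(B)$ and takes one of two equally likely branches. On the first, $i=j$ and $x_0$ has density $2\psi(1-x)$ on $(0,1)$. On the second, $i=j-1$ modulo $2^l$ and $x_0$ has density $2\psi(x)$. Thus $i+x_0$ has density $\Psi(\cdot-j)$, wrapped modulo $2^l$. The state records $i$ and the branch, and forgets $B$. A random clock with lifetime $1-x_0$ is set, so it fires $x_0$ before the next tick.

The system then runs $l$ jobs in succession, one for each binary digit $b$ of $i$, starting with the least significant. The job is a fixed clock with lifetime $2-b$. It runs at speed 1 until the next tick, and at speed 2 afterwards. A job started $x\in(0,1)$ before a tick ends $(b+x)/2$ before the following tick. The last job therefore ends $h(i+x_0)$ before a tick, and that tick ends the cycle.

A cycle has one event with probability $1-\omega\ge1/2$, and otherwise has $2l+4$ events. Since $\omega=2^{-\varepsilon l-1}$, the cycle lengths have a uniformly bounded exponential moment. The quantitative renewal theorem of Baxendale (2005) turns these two facts into geometric convergence of the renewal sequence, with uniform constants. This gives uniform geometric mixing. Every clock and cluster lies within one cycle, and $|X_n|\le2$. The three clock densities satisfy Assumption 1, and there is no timetable. This proves the first property.

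*The tables.* Let $q_j$ be the fraction of table entries equal to $j$. Put $\delta=h^\beta/2$. The family consists of the systems with

$$q_{2i}=h(1+\delta\chi_i),\qquad q_{2i+1}=h(1-\delta\chi_i)$$

for some signs $\chi_i=\pm1$, $0\le i<2^{l-1}$. Extending the signs periodically, we have

$$p(y)=1+\omega\delta\sum_{i\in\mathbb Z}\chi_i\big(\Psi(y/h-2i)-\Psi(y/h-2i-1)\big),\qquad0<y<1.$$

This proves the second property. It also shows that

$$p(h(2i+x))=1+\omega\delta\chi_i(1-2\psi(x)),\qquad0<x<1.\tag{11}$$

*The bound.* We use Assouad's method (Tsybakov 2009). Given $n$, take the least $l$ with $16nh^{2\beta+1}\le1$. Take $R\ge4n^2$ such that $Rh\delta$ is an integer. Choose the signs independently and uniformly, and arrange the table uniformly at random subject to the frequencies $q_j$.

A query reveals at most one table entry, and we may assume that exactly $n$ distinct entries are read. However they are chosen, their values form a sample without replacement. Its law is within total variation distance $n^2/(2R)\le1/8$ of an i.i.d. sample from $(q_j)$.

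Reversing one sign changes $(q_j)$ by a Kullback–Leibler divergence of

$$2h\delta\log\frac{1+\delta}{1-\delta}\le2h^{2\beta+1}.$$

By Pinsker's inequality, the two i.i.d. samples are within distance $1/4$. The two laws of the algorithm's output are therefore within distance $1/2$.

By (11), the error at $y=h(2i+x)$, averaged over the tables, is at least $\omega\delta|1-2\psi(x)|/2$. Integration gives an average integrated error of at least

$$\frac{\omega\delta}4\int_0^1|1-2\psi(x)|\,dx .$$

This is a positive constant times $h^{\beta+\varepsilon}$, and $h$ is of order $n^{-1/(2\beta+1)}$. Some table attains at least the average. □

REMARK 4. With $\beta=0$, no polynomial rate can be guaranteed under the remaining assumptions of Theorem 8. With $\beta\ge1$, kernel estimators with boundary correction attain the rate $n^{-\beta/(2\beta+1)}$ from the observations alone. Access to the model then gains at most a factor $n^\varepsilon$, even with a fresh budget for each $y$. The bound is a worst-case one, and the number of physical states in the hard system grows with $n$. The constant in Theorem 8 does not depend on that number.

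**7. Examples.** The first two examples return to the questions of Henderson and Glynn (2001). The third shows that Theorem 7 is sharp.

EXAMPLE 1. Consider a system with finitely many physical states and types, with integer speeds, and with lifetimes having all moments. Suppose that Assumptions 1 and 2 hold, and that every clock is set and ends. Suppose also that the chain satisfies the drift and minorization condition of Henderson and Glynn (2001, Assumption 3).

That condition gives geometric mixing on each cyclic class (Meyn and Tweedie 1993, Chapters 15 and 16). The proof of Lemma 1 uses no moments of $|X_0|$ to show that the age of each active clock, counted in events, has all moments. Each reading is at most the largest lifetime sampled during that many events. So $|X_0|$ has all moments, and Assumption 3 holds.

Take $I_n=1$. Let $Z_n$ consist of an integer code for the physical state and the vector of readings, with zeros for inactive types. Theorem 8 then estimates the stationary distribution of the chain itself at rate $n^{-1/2}$ in total variation, with no transition density.

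EXAMPLE 2. Consider a queueing network that satisfies Assumptions 1–3. Suppose that the physical state lists the finitely many customers present, that each transition of the skeleton determines how they move, and that every customer eventually leaves.

Add to the event $B_K$ in Lemma 1 the requirement that all customers present after event 0 have left by event $K$. The same proof shows that the number of events during a sojourn has all moments. A sojourn time is a sum of consecutive gaps, so Assumption 4 holds. It also holds for the vector of a customer's total waiting times at $k$ given stations. Theorem 8 thus applies to these densities, whatever the routing and service disciplines.

For a case with noninteger speeds, take the GI/G/1 processor-sharing queue with traffic intensity below 1. Suppose that both input densities satisfy Assumption 1 and have all moments, and that job sizes have support $(0,\infty)$. The chain regenerates when a customer arrives to an empty system. The number of events in a cycle has all moments, by the moment theorem for first passage times of random walks (Gut 2009). Renewal coupling (Lindvall 1992) then gives rapidly decreasing mixing coefficients on each cyclic class. The queue length is bounded by the cycle length, and the readings are bounded as in Example 1. So Theorem 8 applies to the sojourn time.

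EXAMPLE 3. Let the system be a unit-rate Poisson process, and let $Z_0=(\tau_1,\dots,\tau_k)$. The coordinates selected are $T_1,\dots,T_k$. Conditionally, they are uniform order statistics on $(T_0,T_{k+1})$, so

$$\|G_0\|_\infty=k!\,(T_{k+1}-T_0)^{-k}.$$

The difference $T_{k+1}-T_0$ has a gamma law with shape $k+1$. Hence $E\|G_0\|_\infty^\theta$ is finite exactly when $\theta<1+1/k$. In particular, a square-integrable envelope need not exist, even for $k=1$.

**8. Conclusions.** Conditioning on the order of events can replace the transition density in steady-state density estimation. Under Assumptions 1–4, it gives the canonical Monte Carlo rate in total variation, including for sojourn times and for the state of the underlying chain. When deterministic delays can change speed, no algorithm has such a guarantee in the query model. The following questions remain.

(1) Can unbounded clock densities, such as Weibull densities with shape below 1, be accommodated?

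(2) When does the CLT hold at every point, or in the supremum norm?

(3) Which particular systems outside Assumption 2, such as processor sharing with deterministic job sizes, admit the canonical rate?

(4) We have not studied the estimator numerically. How much variance can be saved in practice by freeing more coordinates than the minimal set $J$?

**References**

Alur, R., D. L. Dill. 1994. A theory of timed automata. *Theoret. Comput. Sci.* **126** 183–235.

Asmussen, S. 2018. Conditional Monte Carlo for sums, with applications to insurance and finance. *Ann. Actuarial Sci.* **12** 455–478.

Baxendale, P. H. 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

Braun, R. A., H. Li, J. Stachurski. 2012. Generalized look-ahead methods for computing stationary densities. *Math. Oper. Res.* **37** 489–500.

Brázdil, T., J. Krčál, J. Křetínský, V. Řehák. 2011. Fixed-delay events in generalized semi-Markov processes revisited. arXiv:1106.1424.

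Damien, P., J. Wakefield, S. Walker. 1999. Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. *J. Roy. Statist. Soc. B* **61** 331–344.

Gelfand, A. E., A. F. M. Smith. 1990. Sampling-based approaches to calculating marginal densities. *J. Amer. Statist. Assoc.* **85** 398–409.

Glynn, P. W. 1989. A GSMP formalism for discrete event systems. *Proc. IEEE* **77** 14–23.

Gong, W.-B., Y.-C. Ho. 1987. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Trans. Automat. Control* **32** 858–866.

Gut, A. 2009. *Stopped Random Walks*, 2nd ed. Springer, New York.

Henderson, S. G., P. W. Glynn. 2001. Computing densities for Markov chains via simulation. *Math. Oper. Res.* **26** 375–400.

Henzinger, T. A., P. W. Kopke, A. Puri, P. Varaiya. 1998. What's decidable about hybrid automata? *J. Comput. System Sci.* **57** 94–124.

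Laub, P. J., R. Salomone, Z. I. Botev. 2019. Monte Carlo estimation of the density of the sum of dependent random variables. *Math. Comput. Simulation* **161** 23–31.

L'Ecuyer, P., F. Puchhammer, A. Ben Abdellah. 2022. Monte Carlo and quasi-Monte Carlo density estimation via conditioning. *INFORMS J. Comput.* **34** 1729–1748.

Lindvall, T. 1992. *Lectures on the Coupling Method.* Wiley, New York.

Merlevède, F., M. Peligrad, S. Utev. 1997. Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.* **10** 681–693.

Meyn, S. P., R. L. Tweedie. 1993. *Markov Chains and Stochastic Stability.* Springer-Verlag, London.

Peng, Y., M. C. Fu, J.-Q. Hu, B. Heidergott. 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* **66** 487–499.

Puchhammer, F., P. L'Ecuyer. 2022. Likelihood ratio density estimation for simulation models. *Proc. 2022 Winter Simulation Conf.* IEEE, Piscataway, NJ.

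Stachurski, J., V. Martin. 2008. Computing the distributions of economic models via simulation. *Econometrica* **76** 443–450.

Sutton, C., M. I. Jordan. 2011. Bayesian inference for queueing networks and modeling of internet services. *Ann. Appl. Statist.* **5** 254–282.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation.* Springer, New York.
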